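\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{Sharp Depth Limits of In-Context Reward Adaptation\\ from Binary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can adapt to a new annotator by reading a prompt of that annotator's pairwise choices. Sun, Xu and Wei showed that one linear-attention layer does so with an asymptotic bias when the labels are binary, and that response times remove the bias. We determine how far this failure extends. We consider transformers with $L$ attention layers, any width and arbitrary feed-forward blocks, requiring only that Lipschitz constants and attention messages be at most $e^b$. The annotator's feature density may differ from the Gaussian by a small fixed percentage. In high dimension, the largest reward norm that such a model can recover from long prompts of binary labels is $b^{2L-1/2+o(1)}$. Above this threshold, the model gives almost identical outputs for annotators whose rewards differ by an arbitrary factor. Below it, a matching construction recovers the reward. With one response time per comparison, a single layer reaches norms exponential in $b$.
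\end{abstract}

\section{Introduction}

Reward models are trained on the choices of some people and then applied to others. In-context reward adaptation, proposed by Sun, Xu and Wei \cite{sun}, handles this mismatch at inference time. A transformer reads comparisons made by the new person and predicts that person's reward difference on a query.

The negative result of \cite{sun} is that a single linear-attention layer cannot do this exactly from binary labels, even with an infinitely long prompt. The same layer succeeds once it is given response times. The authors attribute the gap to preference \emph{strength}, which response times display and binary labels conceal. They observe a similar gap with GPT-2 and leave the theory of richer architectures open.

Their proof uses only that a linear read-out cannot invert a nonlinear moment map. Binary labels still identify the reward, and for a fixed, nearly Gaussian feature distribution one feed-forward block repairs the failure (Proposition~\ref{prop:one}). It is therefore unclear whether binary labels cost anything for a model with nonlinear blocks, softmax attention and several layers.

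We show that they do as soon as the new annotator's feature distribution may shift slightly, and we find the exact exponent of the cost. We measure a model by its depth $L$ and its \emph{sensitivity} $b$. For a standard transformer, $b$ is of the order of the largest attention logit plus the logarithm of the width and weight norms. Our lower bound says that such a model cannot read preference strength beyond $O(b^{2L-1/2})$, for fixed $L$. The hard feature distributions have density within, say, one percent of the Gaussian, and their covariance is exactly the identity. Our upper bound attains the same exponent.

For example, let the reward parameter have $d$ entries of order one, and let $b=O(\log d)$. Binary labels then require $\Omega(\log d/\log\log d)$ layers, while timed labels require one.

\subsection*{Related Work}

\paragraph{Preference learning with response times.}
Response times improve reward estimation in the drift--diffusion model \cite{li,sawarni,efj}. They also give an unbiased estimate of the drift from a single response \cite{efhj}. These works do not restrict the architecture of the estimator. The closest result to ours is Theorem~2 of \cite{sun}, which gives a positive bias for one linear-attention layer in dimension one, without feature shift.

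\paragraph{Depth in in-context learning.}
Transformers can fit logistic models in context by simulating an optimizer \cite{bai,giannou,zhangcao}. Gatmiry et al.\ \cite{gatmiry} prove depth lower bounds for linear attention on linear regression, in terms of the condition number. Raj and Reddy \cite{raj} allow feed-forward blocks and study the advantage of depth when tokens exchange only a few numbers per layer. Our hard instances have condition number one, and we place no limit on width.

\paragraph{Moment matching and localization.}
Dagan and Feldman \cite{dagan} use moment matching to show that one round of statistical queries cannot learn large-margin classifiers efficiently. We take from Diakonikolas, Kane and Stewart \cite{dks17} the ideas of hiding a moment-matched perturbation along a random direction and of correcting moments with Legendre polynomials (see also \cite{dkrs}). Revealing one direction per round goes back to Nemirovski \cite{nemirovski}. Our upper bound uses localization by Gaussian reweighting \cite{dks18} and the random-walk approach to Chebyshev approximation \cite{sv}. The new ingredients are a nested perturbation that keeps the Bradley--Terry model exact, and a stability inequality showing that the scales of this perturbation are optimal.

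\section{In-Context Learning Framework with Feature Shift}

\subsection{Human Preference Model}

Let $\phi\in\R^d$, $d\ge2$, be the difference between the features of two candidate responses. An annotator with reward parameter $\theta$ gives one label $z\in\{\pm1\}$ according to the Bradley--Terry model
\[
\mathbb P(z\mid\phi)=\sigma(z\,\theta^\top\phi),\qquad \sigma(v)=(1+e^{-v})^{-1}.
\]
We call $\|\theta\|$ the \emph{strength} of the preference. Different people see somewhat different comparisons, so each annotator also has a feature distribution $P$. Writing $\gamma$ for the standard Gaussian measure in any dimension, we assume that $P$ belongs to
\[
\cP_\eta=\{P:\ dP=\rho\,d\gamma,\ |\rho-1|\le\eta\},\qquad 0<\eta\le\tfrac12 .
\]
A human type is a pair $(\theta,P)$, and $Q$ denotes the resulting law of $(\phi,z)$. Throughout, $C$ and $c$ are positive absolute constants.

\subsection{Transformers of Bounded Sensitivity}

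\paragraph{Architecture.}
The prompt consists of independent demonstrations $\xi_j=(\phi_j,z_j)\sim Q$ for $j\le M$, and an independent query $\xi_q=(\phi_q,0)$ with $\phi_q\sim P$. An arbitrary measurable embedding gives states $h_i^0=h^0(\xi_i)$. For $\ell=1,\dots,L$,
\begin{equation}\label{eq:layer}
h_i^\ell=F_\ell\Big(h_i^{\ell-1},\ \frac1M\sum_{j=1}^M G_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big).
\end{equation}
States and messages lie in Euclidean spaces of any dimension. The last state is a scalar, and $h^L_q$ is the predicted reward difference. The model has \emph{sensitivity} $b\ge2$ if, for every $\ell$,
\[
\|G_\ell\|\le e^b,\qquad F_\ell\text{ and }G_\ell\text{ are $e^b$-Lipschitz in each argument.}
\]

\paragraph{Softmax and linear attention.}
Consider a softmax transformer whose attention logits are at most $b_0$ in absolute value. Let $W$ bound the number of heads, the norms of the value vectors, and the Lipschitz constants of the logit, value and feed-forward maps. Layer normalization provides such bounds. For each head, let $G_\ell$ contain $e^{\text{logit}}(\text{value},1)$. Let $F_\ell$ clip the two averages to their possible ranges, divide them, and apply the residual and feed-forward maps. This puts the model in the form \eqref{eq:layer} with $b=O(b_0+\log W)$. Linear attention on clipped tokens is covered in the same way.

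\subsection{Asymptotic Bias}

As in \cite{sun}, we study the limit of long prompts. Define
\begin{equation}\label{eq:limit}
h^\ell(\xi)=F_\ell\Big(h^{\ell-1}(\xi),\int G_\ell\big(h^{\ell-1}(\xi),h^{\ell-1}(\xi')\big)\,dQ(\xi')\Big)
\end{equation}
and
\[
o_{\theta,P}(\phi)=h^L(\phi,0),\qquad
\Bias(\theta,P)=\big\|o_{\theta,P}(\phi)-\theta^\top\phi\big\|_{L^2(P)}.
\]
By Lemma~\ref{lem:finite}, the root mean squared error with $M$ demonstrations is within $e^{3bL}/\sqrt M$ of $\Bias(\theta,P)$.

\section{Impossibility of Reading Strong Preferences from Binary Labels}

The following theorem applies to every model in the class, however it was trained. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Failure at Every Depth]\label{thm:lower}
Let $d\ge135\,bL$ and
\[
S_0=(CL^3/\eta)^L\,b^{2L-1/2}.
\]
For every transformer of depth $L$ and sensitivity $b$, and all $S,S'\ge S_0$, there are a unit vector $w$ and distributions $P,P'\in\cP_\eta$ such that:
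\begin{enumerate}
\item[i.] $P$ and $P'$ are symmetric and have exactly the Gaussian moments up to degree $14bL$;
\item[ii.] $\|o_{Sw,P}-o_{S'w,P'}\|_{L^2(\gamma)}\le e^{-b}$.
\end{enumerate}
In particular, for every $S\ge2S_0$,
\[
\sup_{\|\theta\|\le S,\ P\in\cP_\eta}\Bias(\theta,P)\ge S/6 .
\]
\end{theorem}

The model that always predicts zero has bias $O(S)$. Above the threshold, the whole prompt therefore improves the worst-case bias by at most a constant factor. By part (i), the hard instances have identity covariance. The response-time predictor of \cite{sun}, with weight matrix $U=I$, is thus asymptotically exact on all of them.

\subsection{Geometric Interpretation}

We first describe informally where the exponent comes from. Let $\psi=z\phi$ be the winner's features minus the loser's. For a strong preference, $\psi$ is approximately a Gaussian restricted to a halfspace. The direction of $\theta$ determines the boundary. Its norm determines only the thickness $1/\|\theta\|$ of the layer in which the density falls to zero.

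Along a direction that the model has not yet found, an attention average detects only moments of degree $O(b)$. The relevant polynomials live on an interval of length about $\sqrt b$. At an endpoint of that interval they resolve distances of order $\sqrt b/b^2=b^{-3/2}$. A change confined to a much thinner layer at the boundary can therefore be cancelled by a small change of the feature density inside the halfspace.

There are two such changes. One softens the boundary over a thickness of order $b^{-3/2}$. The other tilts it by an angle of order $b^{-2}$, which moves it by $b^{-3/2}$ at distance $\sqrt b$ from the origin. We nest $L-1$ tilts, each hidden until the previous direction has been found, and put the softening innermost. Its thickness is then of order $b^{-2(L-1)}b^{-3/2}=b^{-(2L-1/2)}$.

\section{Optimal Adaptation with and without Response Time}

\paragraph{Binary labels.}
The same picture suggests a construction. Each of the first $L-1$ layers estimates the direction of the boundary and reweights the demonstrations to magnify its neighborhood. The last layer reads the reward from the magnified picture. Appendix~\ref{app:upper} proves the following.

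\begin{theorem}[Matching Construction]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $L\ge1$ and $k\ge2$ be integers, let $0<\varepsilon\le1$, and put $\tau=C_0\log(k^L/\varepsilon)$. If $k\ge C_0\tau^2$, then some transformer of depth $L$ and sensitivity $Ck\log(kd)$ satisfies $\Bias(\theta,P)\le\varepsilon$ whenever
\[
P\in\cP_{1/2}\qquad\text{and}\qquad\|\theta\|\le\frac{k^{2L-1/2}}{(300\tau)^{2L-1}} .
\]
\end{theorem}

Say that a model \emph{covers strength $S$} if its bias is at most $1$ for all $\|\theta\|\le S$ and $P\in\cP_\eta$. The two theorems combine as follows (Appendix~\ref{app:cor}).

\begin{corollary}[Sharp Depth Law]\label{cor:law}
Fix $\eta$.
\begin{enumerate}
\item[i.] Fix $L$ and let $b\to\infty$, with $d\ge135\,bL$ and $\log d=b^{o(1)}$. The supremum of the strengths covered at depth $L$ and sensitivity $b$ is
\[
b^{\,2L-1/2+o(1)} .
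\]
\item[ii.] If $d$ is large and $\log^4(dS)\le b\le\min\{\sqrt d,S\}$, the least depth that covers strength $S$ at sensitivity $b$ is $\Theta(\log S/\log b)$.
\end{enumerate}
\end{corollary}

\paragraph{Response times.}
In the drift--diffusion model used in \cite{sun}, $(z,t)$ are the exit side and exit time from $(-\frac12,\frac12)$ of a Brownian motion with drift $v=\theta^\top\phi$. The label is still Bradley--Terry, and
\begin{equation}\label{eq:ddm}
\E[z\mid\phi]=\tanh(v/2)=2v\,\E[t\mid\phi].
\end{equation}
For comparison, we record that the cost in depth needs both feature shift and the absence of timing.

\begin{proposition}[When One Layer Suffices]\label{prop:one}
Let $S\ge1$ and $0<\varepsilon\le1$. One layer of sensitivity $O(\log(dS/\varepsilon))$ achieves bias at most $\varepsilon$ for all $\|\theta\|\le S$ in each of the following settings:
\begin{enumerate}
\item[i.] the labels are binary and $P\in\cP_{1/2}$ is fixed in advance;
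\item[ii.] each demonstration carries one response time and $P\in\cP_{1/2}$ is unknown.
\end{enumerate}
\end{proposition}

The estimators behind this proposition are known. Part (i) inverts the first-moment map, and part (ii) solves the normal equations of \cite{efj}. Appendix~\ref{app:one} checks that they fit the form \eqref{eq:layer}. Within the same class of models, then, one layer with response times covers strength $e^{cb}/d$, while $L$ layers with binary labels cover only a polynomial in $b$.

\section{Limitations}

Theorem~\ref{thm:lower} concerns asymptotic bias. It transfers to prompts of length $M\ge e^{6bL}$, but says nothing about models tuned to short prompts or models that select tokens by position. It allows the feature shift to depend on $\theta$. Proposition~\ref{prop:one}(i) shows that some shift is necessary. The theorem also uses that each comparison has one label: two labels on the same comparison disagree with probability $\Theta(1/\|\theta\|)$, which one layer can detect.

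Theorem~\ref{thm:upper} is an existence result with very wide layers, and we make no claim that training finds it. For fixed $L$, the two bounds differ by powers of $\log b$ and $\log d$. The constants are large and have not been optimized.

\section{Conclusion}

Under a small feature shift, the failure of in-context reward adaptation from binary labels persists at every fixed depth, for softmax attention and for any width. The first layer reads preference strength up to about $b^{3/2}$, and each further layer multiplies this range by about $b^2$. Response times remove the need for these further layers.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
\[
n=\lceil14bL\rceil,\quad R=\sqrt n,\quad N=69n,\quad \Delta=\frac R{4N^2},\quad
\delta=\frac{\eta\Delta}{100L},\quad\beta=\frac\delta R,\quad\mu=\frac{25\delta}\Delta=\frac\eta{4L}.
\]
We first show that a perturbation near a point can be cancelled from one side of that point.

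\begin{lemma}\label{lem:cancel}
For each $|a|\le3R/2$ there is a linear integral operator $\cC_a$, with kernel measurable in $a$, such that the following holds. If
\[
|D(y)|\le m\,e^{1-|y-a|/\delta}\,\one\{|y-a|\le R/2\},
\]
then $\cC_aD$ is supported on $J=[a+\Delta,a+\Delta+R]$ and $|\cC_aD|\le m\mu$. Moreover, $D+\cC_aD$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $n$.
\end{lemma}

\begin{proof}
All the points involved lie in $[-3R,3R]$. Let $W(x)=\sum_{j<34n}(-x^2/2)^j/j!$. On this interval,
\[
|W(x)-e^{-x^2/2}|\le\frac{(4.5n)^{34n}}{(34n)!}\le e^{-34n},
\]
so $\omega(x):=W(x)e^{x^2/2}$ lies in $[\frac12,\frac32]$. Let $x\mapsto\tilde x$ map $J$ affinely onto $[-1,1]$, and let $\mathsf P_j$ be the Legendre polynomials. Define
\[
\Gamma(x,y)=\sum_{j=0}^N\frac{2j+1}R\,\mathsf P_j(\tilde x)\mathsf P_j(\tilde y),\qquad
\cC_aD(x)=-\one_J(x)\,\omega(x)\int\Gamma(x,y)\frac{D(y)}{\omega(y)}\,dy .
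\]
If $\deg p\le n$, then $\deg(Wp)\le N$, so $\int_J\Gamma(x,y)W(x)p(x)\,dx=W(y)p(y)$ for every real $y$. Hence $\int(\cC_aD)\,p\,d\gamma=-\int Dp\,d\gamma$.

For the size, recall that $|\mathsf P_j|\le e^{j\lambda}$ on $[-\cosh\lambda,\cosh\lambda]$ for $\lambda\ge0$. We have
\[
|\tilde y|\le1+2(\Delta+|y-a|)/R\le\cosh\lambda\quad\text{for}\quad\lambda=2\sqrt{(\Delta+|y-a|)/R}.
\]
Also $N\lambda=\sqrt{1+|y-a|/\Delta}\le1+|y-a|/(2\delta)$. For $x\in J$ this gives
\[
|\Gamma(x,y)|\le\frac{e(N+1)^2}R\,e^{|y-a|/(2\delta)}\le\frac3{4\Delta}\,e^{|y-a|/(2\delta)}.
\]
Therefore $|\cC_aD|\le3\cdot\frac3{4\Delta}\cdot em\cdot4\delta\le m\mu$.
\end{proof}

\paragraph{Step 1: the feature density.}
For $x\in\R^L$, put $u_0=0$ and
\[
a_i=-u_{i-1}/\beta,\qquad u_i=x_i-a_i\qquad(1\le i\le L).
\]
Thus $a_i$ depends only on $x_1,\dots,x_{i-1}$, and $u_L=w_0^\top x$ with $w_0=(\beta^{1-L},\dots,\beta^{-1},1)$. Let $s=S/\|w_0\|$. Since $\delta^{-1}\le CLn^{3/2}/\eta$, a suitable constant in $S_0$ gives
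\[
\|w_0\|/\delta\le2R^{L-1}\delta^{-L}\le S_0 .
\]
Hence $s\ge1/\delta$.

Let $H(u)=(1+\operatorname{sgn}u)/2$. The tilts and the softening are the odd functions
\begin{align*}
D_i&=\big(H(u_{i+1})-H(u_i)\big)\,\one\{|a_i|\le3R/2,\ |x_{i+1}|\le R\}\qquad(i<L),\\
Y&=\big(\sigma(su_L)-H(u_L)\big)\,\one\{|a_L|\le3R/2,\ |u_L|\le R/2\}.
\end{align*}
Since $\beta u_{i+1}=u_i+\beta x_{i+1}$, the function $D_i$ vanishes unless $|u_i|\le\delta$. Also $|Y|\le e^{-|u_L|/\delta}$. So Lemma~\ref{lem:cancel} applies with $m=1$ to $D_i$ in the variable $x_i$, and to $Y$ in the variable $x_L$.

Let $\cC^{(i)}$ apply $\cC_{a_i}$ in $x_i$ with the other coordinates fixed, and let it be zero where $|a_i|>3R/2$. Put $\chi_i=\cC^{(i)}D_i$ for $i<L$, and write $f^\sharp(x)=f(x)+f(-x)$. Define $\rho$ by
\[
\rho=1+\sum_{i<L}\chi_i^\sharp+\big(\cC^{(L)}[\rho Y]\big)^\sharp .
\]
The right side is a contraction with constant $2\mu\le1/4$ on bounded even Borel functions, so there is a unique solution. It satisfies $\|\rho-1\|_\infty\le2L\mu/(1-2\mu)\le\eta$.

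Put $D_L=\rho Y$, $\chi_L=\cC^{(L)}D_L$, and $f_i=D_i+\chi_i$ for $i\le L$. Then $|f_i|\le2$, and:
\begin{enumerate}
\item[(a)] with the other coordinates fixed, $f_i$ is orthogonal to all polynomials in $x_i$ of degree at most $n$;
\item[(b)] for $i<L$, $f_i$ depends only on $x_1,\dots,x_{i+1}$, and not on $S$.
\end{enumerate}
Every $D_i$ is odd, so $\rho-1=\sum_{i\le L}f_i^\sharp$. By (a), $\rho\,d\gamma$ is a probability measure with the Gaussian moments up to degree $n$.

\paragraph{Step 2: the labeled density.}
Let $q=\rho\,\sigma(su_L)$. We claim that
\begin{equation}\label{eq:telescope}
q=H(x_1)+\sum_{i\le L}f_i+r,\qquad\|r\|_{L^1(\gamma)}\le10L^2e^{-n/2}.
\end{equation}
Let $x\in[-R,R]^L$. Then $|u_i|\le R/2$ implies $|a_i|\le3R/2$. Consequently
\[
H(u_L)=H(x_1)+\sum_{i<L}D_i,\qquad|\sigma(su_L)-H(u_L)-Y|\le e^{-R/(2\delta)}\le e^{-n}.
\]
If $\chi_i(x)\ne0$, then $u_i\ge\Delta$, and so
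\[
\beta^{L-i}u_L=u_i+\sum_{j>i}\beta^{j-i}x_j\ge\Delta-2\delta>0 .
\]
Likewise $\chi_i(-x)\neq0$ implies $u_L(x)<0$. Hence $\rho H(u_L)=H(u_L)+\sum_{i\le L}\chi_i$ on the cube, which gives $|r|\le2e^{-n}$ there. The complement of the cube has measure at most $2Le^{-n/2}$, and $|r|\le4L$ everywhere. This proves \eqref{eq:telescope}.

\paragraph{Step 3: a random rotation.}
Let $V=(v_1,\dots,v_L)$ be a uniformly random orthonormal frame in $\R^d$. Define
\[
w=Vw_0/\|w_0\|,\qquad\theta=Sw,\qquad dP=\rho(V^\top\phi)\,d\gamma .
\]
Then $P\in\cP_\eta$, and part (i) holds for every $V$. Since $\rho$ is even, $Q$ has density $q(zV^\top\phi)$ with respect to $\gamma$ times counting measure on $\{\pm1\}$.

For $\ell\le L$, let $q_\ell=H(x_1)+\sum_{i<\ell}f_i$, and let $Q_\ell$ be the signed measure with density $q_\ell(zV^\top\phi)$. By (b), $Q_\ell$ depends only on $v_1,\dots,v_\ell$, and not on $S$.

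Let $g$ be a vector-valued function on $\R^d$ with $\|g\|\le1$ that depends on $V$ only through $v_1,\dots,v_{\ell-1}$. Fix $i\ge\ell$ and condition on all $v_j$ with $j\ne i$. Then $g$ is fixed, and $v_i$ is uniform on the unit sphere of a subspace of dimension $d-L+1\ge8n$. For each value of the coordinates $(v_j^\top\psi)_{j\ne i}$, property (a) lets us apply Lemma~\ref{lem:hide} in that subspace. Minkowski's inequality over these coordinates gives
\[
\Big(\E_V\Big\|\int g(\psi)f_i(V^\top\psi)\,d\gamma\Big\|^2\Big)^{1/2}\le2\cdot8^{-n/4}\le2e^{-n/2}.
\]
Together with \eqref{eq:telescope}, this yields
\begin{equation}\label{eq:hidden}
\Big(\E_V\Big\|\int g(\psi)\,(q-q_\ell)(V^\top\psi)\,d\gamma\Big\|^2\Big)^{1/2}\le\zeta:=12L^2e^{-n/2}.
\end{equation}

\paragraph{Step 4: passing through the layers.}
Define reference states $\bar h^\ell$ by \eqref{eq:limit}, starting from $\bar h^0=h^0$ and using $Q_\ell$ in place of $Q$ in layer $\ell$. By induction, $\bar h^\ell$ depends only on $v_1,\dots,v_\ell$, and not on $S$. Let $\Lambda=e^b$, let $\nu$ be $\gamma$ times the uniform law on $\{-1,0,1\}$, and put
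\[
\epsilon_\ell^2=\E_V\int\|h^\ell-\bar h^\ell\|^2\,d\nu .
\]
Since $dQ/d\nu\le5$, the Lipschitz bounds give
\begin{align*}
\|h^\ell(\xi)-\bar h^\ell(\xi)\|\le{}&(\Lambda+\Lambda^2)\|h^{\ell-1}(\xi)-\bar h^{\ell-1}(\xi)\|+5\Lambda^2\int\|h^{\ell-1}-\bar h^{\ell-1}\|\,d\nu\\
&+\Lambda\Big\|\int g_\xi(\psi)\,(q-q_\ell)(V^\top\psi)\,d\gamma\Big\|,
\end{align*}
where
\[
g_\xi(\psi)=\sum_{z=\pm1}G_\ell\big(\bar h^{\ell-1}(\xi),\bar h^{\ell-1}(z\psi,z)\big).
\]
For each fixed $\xi$, \eqref{eq:hidden} applies to $g_\xi/(2\Lambda)$. The measure $\nu$ does not depend on $V$, so $\epsilon_\ell\le7\Lambda^2(\epsilon_{\ell-1}+\zeta)$. Since $\epsilon_0=0$, we obtain $\epsilon_L\le(14\Lambda^2)^L\zeta\le e^{4bL}\zeta$.

Now carry out the construction for $S$ and $S'$ with the same $V$. The vector $w$ and the reference states are the same for both. Hence
\[
\big(\E_V\|o_{Sw,P}-o_{S'w,P'}\|_{L^2(\gamma)}^2\big)^{1/2}\le2\sqrt3\,e^{4bL}\zeta\le42L^2e^{-3bL}\le e^{-b},
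\]
and some $V$ satisfies part (ii).

Finally take $S'=S/2$. The two targets are at distance $S/2$ in $L^2(\gamma)$, and both feature densities are at least $1/2$. One of the two biases is therefore at least $(S/2-e^{-b})/(2\sqrt2)\ge S/6$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We take $C_0$ sufficiently large and use $\tau\ge C_0\log k$ and $k\ge C_0\tau^2$ throughout. In this appendix,
\[
R=10\sqrt k,\qquad a=\frac{k^2}{25\tau},\qquad s_0=\frac{4a}R=\frac{2k^{3/2}}{125\tau},\qquad\kappa=\frac{10^4\tau^2}{k^2}.
\]
For $\vartheta\in\R^d$ and an even measurable function $\pi:\R^d\to[1,3]$, define
\[
\mathcal I(g)=\int g(\psi)\,\sigma(\vartheta^\top\psi)\,\pi(\psi)\,d\gamma,\qquad
m(\vartheta,\pi)=\big(\mathcal I(\psi^{\otimes j})\big)_{0\le j\le4k}.
\]
The main step is to show how much these moments determine when $\pi$ is unknown.

\begin{lemma}\label{lem:stable}
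Suppose that $\|m(\vartheta,\pi)-m(\vartheta',\pi')\|\le e^{-5k}$.
\begin{enumerate}
\item[i.] If $\|\vartheta\|\le s_0$, then $\|\vartheta-\vartheta'\|\le e^{-\tau/4}$.
\item[ii.] If $\|\vartheta\|,\|\vartheta'\|\ge s_0$, then $\big\|\vartheta/\|\vartheta\|-\vartheta'/\|\vartheta'\|\big\|\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathcal I'$ for the functional of $(\vartheta',\pi')$. If $g$ is a polynomial of degree at most $4k$ in linear forms of unit norm, then $|\mathcal I(g)-\mathcal I'(g)|$ is at most $e^{-5k}$ times the sum of its absolute coefficients. Let $T_j$ be the Chebyshev polynomials. By their recurrence, the coefficient sum of $x\mapsto T_j(1-\alpha x)$ is at most $5^j$ when $|\alpha|\le1$. We also use $|T_j(y)|\le(2|y|)^j$ for $|y|\ge1$, and
\begin{equation}\label{eq:tail}
\int_R^\infty(4x/R)^{2k}\,d\gamma\le16^ke^{-R^2/4}\int e^{x^2/100+x^2/4}\,d\gamma\le e^{-20k}.
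\end{equation}

\emph{Part (i).} We test with a polynomial version of the gradient of the exponential loss. Let $Z$ be the difference of two independent Poisson variables of mean $a/2$. Then $\E e^{\lambda Z}=e^{a(\cosh\lambda-1)}$ for complex $\lambda$, so $\E\,T_{|Z|}(y)=e^{a(y-1)}$. Define
\[
p(v)=\E\big[T_{|Z|}\big(1-v/(2a)\big)\,\one\{|Z|\le k\}\big].
\]
For $v\le0$ every term is positive, so $0\le p(v)\le e^{-v/2}$. For $v>4a$ we have $|p(v)|\le(v/a)^k$. For $-\tau\le v\le4a$, the argument of $T_{|Z|}$ lies in $[-1,\cosh\lambda]$ with $\lambda=\sqrt{\tau/a}=5\tau/k$. On that range,
\[
|p(v)-e^{-v/2}|\le e^{-\lambda k}\,\E e^{2\lambda|Z|}\le2e^{-\lambda k+4a\lambda^2}=2e^{-\tau}.
\]

Write $\vartheta'=\vartheta+r\mathbf e$ with $r\ge0$ and $\|\mathbf e\|=1$. Put $v=\vartheta^\top\psi$, $y=\mathbf e^\top\psi$, $v'=v+ry$ and $g(\psi)=y\,p(v)$. Since $\pi'$ is even,
\[
\mathcal I'(g)=\frac12\int y\,\cB(v,v')\,\pi'\,d\gamma,\qquad\cB(v,v')=\sigma(v')p(v)-\sigma(-v')p(-v).
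\]
The same formula with $\cB(v,v)$ and $\pi$ gives $\mathcal I(g)$. We bound $\cB$ in three ranges.
\begin{itemize}
\item If $|v|\le\tau$, then $\cB$ is within $2e^{-\tau}$ of $\cB_0=\sinh(\frac{v'-v}2)/\cosh(\frac{v'}2)$, and $y\,\cB_0\ge0$.
\item If $v>\tau$, then $\cB\le|p(v)|$. When $v'\ge v$, we also have $\cB\ge-|p(v)|-e^{-v/2}$.
\item If $v<-\tau$, we use $\cB(-v,-v')=-\cB(v,v')$.
\end{itemize}
With $\mathrm{err}(v)=4e^{-\tau/2}+(|v|/a)^k\one\{|v|>4a\}$, it follows that
\[
|\cB(v,v)|\le\mathrm{err}(v),\qquad y\,\cB(v,v')\ge y\,\cB_0\,\one\{|v|\le1\}-|y|\,\mathrm{err}(v).
\]
By \eqref{eq:tail} and $\|\vartheta\|\le s_0$, we have $\|\mathrm{err}(v)\|_{L^2(\gamma)}\le5e^{-\tau/2}$. For $|v|\le1$, we have $y\,\cB_0\ge e^{-1/2}|y|\tanh(r|y|/2)$. Lemma~\ref{lem:slab} now gives
\[
5^ke^{-5k}\ge\mathcal I'(g)-\mathcal I(g)\ge c\,s_0^{-3}\min\{r,1\}-15e^{-\tau/2}.
\]
Thus $\min\{r,1\}\le Ck^{9/2}e^{-\tau/2}\le e^{-\tau/4}$, which proves (i).

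\emph{Part (ii).} Choose orthonormal coordinates in which the two directions are $(1,0,\dots)$ and $(\cos\alpha,\sin\alpha,0,\dots)$, with $0\le\alpha\le\pi$. We test with
\[
g=x_2^{2k}\,T_k(1-2x_1/R)^2,
\]
for which $|\mathcal I'(g)-\mathcal I(g)|\le25^ke^{-5k}<1$. Let $M_k=\int x^{2k}d\gamma\ge(k/e)^k$. For $x_1=-y<0$,
\[
T_k(1+2y/R)^2\,\sigma(-\|\vartheta\|y)\le\exp\big(4k\sqrt{y/R}-s_0y\big)\le e^{k^2/a}=e^{25\tau}.
\]
Using $|T_k|\le1$ for $0\le x_1\le R$, and \eqref{eq:tail} for $x_1>R$, we get $\mathcal I(g)\le9M_ke^{25\tau}$.

Suppose that the directions differ by more than $\kappa$, and now put $\lambda=15\tau/k$. Then either $\cos\alpha\le0$ or $\sin\alpha\ge\kappa/\sqrt2\ge30\lambda^2$. Let $x_0=R(\cosh\lambda-1)/2$, so that $k^{-3/2}\le x_0\le5\sqrt k\,\lambda^2\le1$. Consider the region
\[
-2x_0\le x_1\le-x_0,\qquad x_2\ge\sqrt k/3 .
\]
In either case $\vartheta'^\top\psi\ge0$ on this region. Also $T_k(1-2x_1/R)\ge\cosh(15\tau)$ there, and
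\[
\int_{\sqrt k/3}^\infty x^{2k}d\gamma\ge\tfrac12\big(M_k-(k/9)^k\big)\ge M_k/4 .
\]
Since $g\ge0$, we obtain $\mathcal I'(g)\ge c\,k^{-3/2}M_ke^{30\tau}\ge\mathcal I(g)+1$. This is a contradiction.
\end{proof}

\paragraph{Decoders.}
Let $u(\vartheta)=\vartheta/\max\{1,\|\vartheta\|\}$, which is $1$-Lipschitz. By Lemma~\ref{lem:stable} and $e^{-\tau/4}\le\kappa$, moment vectors within $e^{-5k}$ of each other have values of $u$ within $\kappa$. Lemma~\ref{lem:decode} therefore gives two $e^{O(k)}$-Lipschitz maps $\Psi_1$ and $\Psi_2$, into the balls of radius $1$ and $s_0$ respectively, such that
\begin{align*}
\|\Psi_1(m(\vartheta,\pi))-u(\vartheta)\|&\le2\kappa&&\text{for all }(\vartheta,\pi),\\
\|\Psi_2(m(\vartheta,\pi))-\vartheta\|&\le2e^{-\tau/4}&&\text{whenever }\|\vartheta\|\le s_0 .
\end{align*}

\paragraph{The layers.}
Embed a demonstration as $\psi=z\phi$ and the query as $\phi$. The law of $\psi$ has density $\sigma(\theta^\top\psi)\pi(\psi)$ with respect to $\gamma$, where $\pi(\psi)=\rho(\psi)+\rho(-\psi)\in[1,3]$. After layer $\ell<L$, every token also stores the same vectors $\hat u_1,\dots,\hat u_\ell$ in the unit ball. They define
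\[
A_0=\sqrt{1+1/d}\;I,\qquad B_\ell=I-(1-\kappa)\hat u_\ell\hat u_\ell^\top,\qquad A_\ell=B_\ell^{-1}A_{\ell-1},\qquad\vartheta_\ell=A_\ell^{-\top}\theta .
\]
In layer $\ell$, with $A=A_{\ell-1}$, each demonstration sends the message
\[
G_\ell=\det(A)\,e^{(\|\psi\|^2-\|A\psi\|^2)/2}\,\big((A\psi)^{\otimes j}\big)_{0\le j\le4k}.
\]
The change of variables $\psi\mapsto A\psi$ shows that its mean is $m(\vartheta_{\ell-1},\pi\circ A^{-1})$. For $\ell<L$, the map $F_\ell$ applies $\Psi_1$ to this mean and stores the result as $\hat u_\ell$.

We have $\vartheta_\ell=B_\ell\vartheta_{\ell-1}$ and $\|B_\ell\|\le1$. If $\|\vartheta_{\ell-1}\|\ge1$ and $u=u(\vartheta_{\ell-1})$, then
\[
\|B_\ell u\|\le\kappa+\|\hat u_\ell\hat u_\ell^\top-uu^\top\|\le5\kappa .
\]
So $\|\vartheta_{L-1}\|\le\max\{1,(5\kappa)^{L-1}\|\theta\|\}$, which is at most $s_0$ by the hypothesis on $\|\theta\|$.

The last layer applies $\Psi_2$ and multiplies by $A_{L-1}^\top$ to obtain $\hat\theta$. Since $\|A_{L-1}\|\le k^{2L}$,
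\[
\|\hat\theta-\theta\|\le2k^{2L}e^{-\tau/4}\le\varepsilon/4 .
\]
The output is $\hat\theta^\top\Pi(\phi)$, where $\Pi$ projects onto the ball of radius $\varrho=16dk^{2L}/\varepsilon$. We have $\|\phi-\Pi(\phi)\|\le\|\phi\|^2/\varrho$, whose $L^2(\gamma)$ norm is at most $2d/\varrho$. As $\|\hat\theta\|\le2k^{2L}$, the bias is at most $\sqrt{3/2}\,(\varepsilon/4+\varepsilon/4)\le\varepsilon$.

\paragraph{Sensitivity.}
Extend all maps to arbitrary states by first projecting each $\hat u_j$ onto the unit ball. On these balls, $A$, $\det A$ and their first derivatives have norm $k^{O(L)}$. Since $\|A\psi\|^2\ge(1+1/d)\|\psi\|^2$, the message and its first derivatives are bounded by
\[
k^{O(L)}(1+\|A\psi\|)^{4k+2}\exp\Big(-\frac{\|A\psi\|^2}{2d+2}\Big)\le k^{O(L)}(kd)^{O(k)}.
\]
The maps $F_\ell$ have Lipschitz constants at most $k^{O(L)}e^{O(k)}\varrho$. Finally $k^L/\varepsilon\le e^\tau\le e^k$, so the sensitivity is $O(k\log(kd))$. \qed

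\section{Proof of Corollary \ref{cor:law}}\label{app:cor}

In both parts we apply Theorem~\ref{thm:upper} with $\varepsilon=1$ and $k=\lfloor b/(C\log(bd))\rfloor$, which gives sensitivity at most $b$.

In part (i), $k=b^{1-o(1)}$ and $\tau=O(\log b)$, so strength $b^{2L-1/2-o(1)}$ is covered. By Theorem~\ref{thm:lower}, strength $2S_0=O(b^{2L-1/2})$ is not.

In part (ii), take $L=\lceil3\log S/\log b\rceil$. Then $k\ge cb^{3/4}$ and $\tau\le Cb^{1/4}$, so $k\ge C_0\tau^2$ for large $d$. The covered strength is at least $(c\sqrt b)^{2L-1}\ge b^{L/3}\ge S$. Conversely, suppose that depth $L$ covers $S$. If $L>\log S$, there is nothing to prove. Otherwise $L\le b^{1/4}$, so $135bL\le d$. Theorem~\ref{thm:lower} then gives $S<2S_0\le b^{O(L)}$. \qed

\section{Proof of Proposition \ref{prop:one}}\label{app:one}

Let $\bar\phi=\phi\,\one\{\|\phi\|^2\le8dS\}$ and $m=\E[z\bar\phi]$. Lemma~\ref{lem:slab} and Markov's inequality give
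\begin{equation}\label{eq:slab}
\E_P\big[\bar\phi\bar\phi^\top\one\{|\theta^\top\phi|\le1\}\big]\succeq cS^{-3}I\qquad\text{for }\|\theta\|\le S,\ P\in\cP_{1/2}.
\end{equation}

In setting (i), the Jacobian of $\theta\mapsto m$ is $2\E[\sigma'(\theta^\top\phi)\bar\phi\bar\phi^\top]\succeq cS^{-3}I$. Hence $\|\theta-\theta'\|\le CS^3\|m-m'\|$.

In setting (ii), \eqref{eq:ddm} gives $m=\Sigma\theta$ with $\Sigma=2\E[t\bar\phi\bar\phi^\top]$. By \eqref{eq:ddm} and \eqref{eq:slab}, $\Sigma\succeq cS^{-3}I$. By Girsanov's theorem, the law of $t$ is its zero-drift law reweighted in proportion to the decreasing function $e^{-v^2t/2}$. So $\E[t^2\mid\phi]$ is at most its zero-drift value $5/48$. Replacing $t$ by $\min\{t,t_0\}$ thus gives a matrix $\tilde\Sigma$ within $16dS/t_0$ of $\Sigma$. For two human types, $\Sigma(\theta-\theta')=m-m'-(\Sigma-\Sigma')\theta'$, and therefore
\[
\|\theta-\theta'\|\le CS^3\big(\|m-m'\|+S\|\tilde\Sigma-\tilde\Sigma'\|+dS^2/t_0\big).
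\]
Take $t_0$ to be a large constant multiple of $dS^5/\varepsilon$.

In both settings the statistics are means of token features bounded by a polynomial in $dS/\varepsilon$. The embedding computes these features, and $G_1$ copies them, projected onto a ball containing their range. Lemma~\ref{lem:decode} gives a decoder with polynomial Lipschitz constant and $\|\hat\theta-\theta\|\le\varepsilon/4$. The output is $\hat\theta^\top\Pi(\phi)$ as in Appendix~\ref{app:upper}, with radius $16dS/\varepsilon$. \qed

\section{Useful Lemmas}

The first lemma is a second-moment form of the hidden-direction argument of \cite{dks17,dkrs}.

\begin{lemma}\label{lem:hide}
Let $f\in L^2(\R,\gamma)$ be orthogonal to all polynomials of degree at most $n$, and let $v$ be uniform on the unit sphere of $\R^{d'}$. For every vector-valued $g\in L^2(\R^{d'},\gamma)$,
\[
\E_v\Big\|\int g(y)f(v^\top y)\,d\gamma\Big\|^2\le(n/d')^{n/2}\,\|f\|_{L^2}^2\|g\|_{L^2}^2 .
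\]
\end{lemma}

\begin{proof}
By summing over coordinates, it suffices to treat scalar $g$. Put $f_v(y)=f(v^\top y)$. If $\hat f_j$ are the normalized Hermite coefficients of $f$, then $\langle f_v,f_{v'}\rangle=\sum_{j>n}\hat f_j^2(v^\top v')^j$. The left side of the claim is the quadratic form of the operator $\E[f_v\otimes f_v]$ at $g$. With $v'$ an independent copy of $v$, the squared Hilbert--Schmidt norm of this operator is
\[
\E\langle f_v,f_{v'}\rangle^2\le\|f\|_{L^2}^4\,\E(v^\top v')^{2n}\le\|f\|_{L^2}^4\,\frac{(2n-1)!!}{(d')^n}\le\|f\|_{L^2}^4\,(n/d')^n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decode}
Let $(m_i,u_i)$ be any family of pairs of Euclidean vectors with $\|u_i\|\le r$. Suppose that $\|m_i-m_j\|\le\delta$ implies $\|u_i-u_j\|\le\kappa$, where $0<\kappa\le2r$. Then there is a $(2r/\delta)$-Lipschitz map $\Psi$ into the ball of radius $r$ with $\|\Psi(m_i)-u_i\|\le2\kappa$ for all $i$.
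\end{lemma}

\begin{proof}
Choose a maximal subfamily whose vectors $m_i$ are pairwise at least $\delta'=\delta\kappa/(2r)$ apart. On it, $m_i\mapsto u_i$ is $(2r/\delta)$-Lipschitz, as one checks separately for distances at most $\delta$ and above $\delta$. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend, and then project onto the ball. Every $m_i$ is within $\delta'\le\delta$ of the subfamily, so the error is at most $\kappa+(2r/\delta)\delta'=2\kappa$.
\end{proof}

\begin{lemma}\label{lem:slab}
If $s\ge1$, $\|\vartheta\|\le s$ and $\|\mathbf e\|=1$, then
\[
\gamma\big\{\psi:\ |\vartheta^\top\psi|\le1,\ |\mathbf e^\top\psi|\ge1/(4s)\big\}\ge1/(4s).
\]
\end{lemma}

\begin{proof}
The Gaussian density lies in $[0.24,0.4]$ on $[-1,1]$. So the first condition holds with probability at least $0.48/s$, and the second fails with probability at most $0.2/s$.
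\end{proof}

\begin{lemma}\label{lem:finite}
With $M$ demonstrations, $\|h^L_q-o_{\theta,P}(\phi_q)\|_{L^2}\le e^{3bL}/\sqrt M$.
\end{lemma}

\begin{proof}
Let $\Lambda=e^b$ and $\epsilon_\ell=\max_i\|h_i^\ell-h^\ell(\xi_i)\|_{L^2}$. Given $\xi_i$, the terms $G_\ell(h^{\ell-1}(\xi_i),h^{\ell-1}(\xi_j))$ with $j\ne i$ are independent and bounded by $\Lambda$. The average over all $j\le M$ is therefore within $\Lambda/\sqrt M+2\Lambda/M$ in $L^2$ of the integral in \eqref{eq:limit}. The Lipschitz bounds give $\epsilon_\ell\le3\Lambda^2(\epsilon_{\ell-1}+M^{-1/2})$. Since $\epsilon_0=0$, we conclude that $\epsilon_L\le(6\Lambda^2)^LM^{-1/2}\le e^{3bL}M^{-1/2}$.
\end{proof}

\end{document}
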